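# Bottleneck Steiner Tree with a Budget on the Cost of Steiner Vertices

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a finite metric space whose points are terminals or Steiner vertices, a non-negative cost for each Steiner vertex, and a budget $B$, we seek a tree that spans the terminals, uses Steiner vertices of total cost at most $B$, and has the shortest possible longest edge. For unit costs, 2 is known to be the best achievable approximation ratio, unless $P = NP$. We first show that, with arbitrary costs, the spanning tree approach behind that result has ratio exactly 3. We then give a deterministic polynomial-time 2-approximation algorithm for arbitrary costs that never exceeds the budget. It rests on a result about node-weighted Steiner trees: for any connected graph $G$, one can find in polynomial time a Steiner tree of the square $G^2$ that costs no more than an optimal Steiner tree of $G$.

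## 1 Introduction

Let $V$ be a set of $n$ vertices with a metric $d$, and let $R \subseteq V$ be a set of at least two *terminals*. The other vertices are *Steiner vertices*. A *Steiner tree* is a tree whose vertex set contains $R$, and its *bottleneck* is the length of its longest edge. A Steiner tree of minimum bottleneck can be computed in polynomial time [12].

In the *$k$-bottleneck Steiner tree* ($k$-BST) problem, only $k$ Steiner vertices may be used. Wang and Du [14] gave a 2-approximation for the version in which these vertices may be placed anywhere in the plane, and Abu-Affash [1] did so for a given set of locations in the plane. Abu-Affash, Carmi and Katz [2] settled the metric problem. They gave a 2-approximation based on a minimum spanning tree of the terminals, and proved that ratio $2-\varepsilon$ is NP-hard to achieve, even when all distances are 1 or 2.

When the Steiner vertices are given sites, there is little reason for all of them to cost the same. In the *budgeted BST* problem, we are given rational costs $w : V \to \mathbb{Q}_{\ge 0}$, equal to zero on $R$, and a budget $B \ge 0$. The goal is to minimize the bottleneck over all Steiner trees whose vertices have total cost at most $B$. Does the ratio 2 survive? For the closely related $k$-center problem it does not: replacing the bound $k$ by a budget raises the best achievable ratio from 2 to 3 [6, 9].

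We know of no earlier work on the budgeted BST problem. For a fixed bottleneck it becomes the *node-weighted Steiner tree* problem, which is as hard to approximate as set cover. The algorithm of Klein and Ravi [10] for that problem yields the optimal bottleneck, but may exceed the budget by a factor of $O(\log |R|)$.

Our tools come from the edge-weighted Steiner tree problem. We use the relative greedy method of Zelikovsky [15], in the loss-contracting form of Robins and Zelikovsky [11]. We also use the local search of Traub and Zenklusen [13], which builds on the witness trees of Byrka et al. [5] and the harmonic potential of Goemans et al. [7], and we cut trees into small pieces following Borchers and Du [4]. Angelidakis et al. [3] applied witness trees to special node-weighted instances. A potential with subtracted terms, and hence with prices of either sign, also appears in the recent work of Hajiaghayi and Hajiaghayi [8]. The main new ingredients here are a potential under which the set of skipped vertices changes during the search, and a trade-off between the two methods.

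In this paper, we show that the spanning tree approach has ratio exactly 3 for the budgeted BST problem. We then present a 2-approximation algorithm, which is best possible by [2], unless $P=NP$. Its running time is polynomial, but the exponent is a very large constant.

## 2 The Spanning Tree Heuristic

For a distance $r$, let $G_r$ be the graph on $V$ that joins all pairs at distance at most $r$. For a graph $G$ on $V$ in which the terminals are connected, let $\mathrm{opt}(G)$ be the minimum cost of a Steiner tree in $G$. Let $G^t$ be the graph that joins two vertices whenever $G$ has a path of at most $t$ edges between them. By the triangle inequality, the edges of $G_r^t$ have length at most $tr$.

A *piece* of $G$ is a rooted tree whose nodes are labeled by vertices of $G$, such that

- adjacent nodes have equal or adjacent labels,
- the leaves are labeled by distinct terminals, and
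- the root has at least two children.

A node has the cost of its label, and we identify a leaf with its terminal. Nodes at distance at most $t$ in a piece have labels that are equal or adjacent in $G^t$. We write $\bar v$ for the parent of a node $v$, and $\delta(v)$ for its number of children. A node is *branching* if $\delta(v) \ge 2$.

We turn a minimum-cost Steiner tree of $G$, all of whose leaves are terminals, into a piece $T^*$. Root it at a terminal $p$, and hang below every other terminal a new leaf with the same label. Then add a new root labeled $p$, whose children are the old root and a new leaf labeled $p$. The piece $T^*$ has leaf set $R$ and cost $\mathrm{opt}(G)$. Its root and the two children of its root cost zero.

The natural extension of the algorithm of [2] is the following *spanning tree heuristic*. Consider the distances $r$ in increasing order. Weight each pair of terminals by the cost of a cheapest path between them in $G_r$, compute a minimum spanning tree, and take the union of the corresponding paths. Return a spanning tree of the first union that connects $R$ within the budget.

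**Theorem 1** *The spanning tree heuristic has approximation ratio exactly 3 for the budgeted BST problem.*

**Proof.** Let $r^*$ be the optimal bottleneck, and put $G=G_{r^*}$, so that $\mathrm{opt}(G)\le B$. For the upper bound, it suffices to connect $R$ by terminal-to-terminal paths in $G^3$ whose costs add up to at most $\mathrm{opt}(G)$.

For $j\in\{0,1,2\}$, a *$j$-chain* of a node $v$ of $T^*$ is a downward path from $v$ to a leaf, on which we pay only for the nodes whose distance from $v$ is $j$ modulo 3. We claim that the cost of the subtree of $v$ pays for paths in $G^3$ connecting its leaves and, in addition, for one chain of $v$ of each type.

This is trivial for a leaf. Let $v$ have children $c_1,\dots,c_\delta$. For $i<\delta$, the 0-chain of $c_i$ and the 1-chain of $c_{i+1}$ pay for every third node of a path between two leaves, so they join the two subtrees in $G^3$. The 0-chain of $c_\delta$ and the 1-chain of $c_1$ remain unused, and serve as the 1-chain and the 2-chain of $v$. The node $v$ and the 2-chain of $c_1$ form the 0-chain of $v$. This proves the claim and the upper bound.

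For the lower bound, take terminals $t_1,\dots,t_{10}$, a vertex $z$ of cost 3, and vertices $x_1,\dots,x_{10}$ of cost 1, where $x_i$ is adjacent to $t_i$ and $z$. For $i\le 9$, join $t_i$ to $t_{i+1}$ by a path with three new interior vertices, each of cost $3/2$. Let $d$ be the shortest-path metric for unit edge lengths, and let $B=13$. The vertices $z,x_1,\dots,x_{10}$ give bottleneck 1.

For $r=1$, the heuristic buys the nine new paths. For $r=2$, it buys their nine middle vertices, since every other path between two terminals costs at least 2. Both choices exceed the budget. For $r=3$, each cheapest path has a single interior vertex $x_i$, which is at distance 3 from all terminals but one. Hence the returned tree has bottleneck 3. □

## 3 2-Approximation Algorithm

In this section, we describe a procedure that, given a graph $G$ in which the terminals are connected, finds a Steiner tree of $G^2$ of cost at most $\mathrm{opt}=\mathrm{opt}(G)$. Applying it to the graphs $G_r$ gives the 2-approximation. We discard the vertices that are not connected to $R$.

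Such a tree certainly exists, since we may keep only every second level of $T^*$. The difficulty is to find one. We run two algorithms and keep the cheaper result. Which of them succeeds depends on the quantity

$$\eta=\sum_{v} \frac{w(v)}{\delta(\bar v)},$$

where the sum is over the non-root nodes of $T^*$. If $\eta$ is small, most of the cost lies on nodes with many siblings. Siblings form a clique in $G^2$, and a greedy algorithm can exploit this. If $\eta$ is large, a local search succeeds. Neither algorithm needs to know $\eta$.

For a connected multigraph $A$ on $R$ with non-negative edge weights, let $\mathrm{mst}(A)$ be the weight of its minimum spanning tree. For a set $X$ of further edges with non-negative weights, put $\mathrm{gain}_A(X)=\mathrm{mst}(A)-\mathrm{mst}(A\cup X)$. Both algorithms use the following standard fact.

**Observation 1** *For any edge sets $X$ and $Y$, $\mathrm{gain}_{A\cup Y}(X)\le \mathrm{gain}_A(X)$. Consequently, $\mathrm{gain}_A(\bigcup_i X_i)\le\sum_i \mathrm{gain}_A(X_i)$.*

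Indeed, $\mathrm{mst}(A)=\int_0^\infty(\kappa_t-1)\,dt$, where $\kappa_t$ is the number of connected components formed by the edges of weight at most $t$. Adding $Y$ first can only lessen the decrease in $\kappa_t$ caused by $X$.

### 3.1 The greedy algorithm

Let $\ell(u,v)$ be the minimum cost of the interior vertices of a path from $u$ to $v$ in $G^2$, and let $\ell(Q,v)=\min_{u\in Q}\ell(u,v)$. A *hub* is a pair $(Q,p)$, where $Q$ is a non-empty clique of $G^2$ with at most 20 vertices, and $p\in R$. Its *price* is $w(Q)+\ell(Q,p)$. For each terminal $q \ne p$, the hub *offers* an edge $(p,q)$ of weight $\ell(Q,q)$.

For a set $F$ of hubs, let $\pi(F)$ be their total price. Let $M(F)$ be the weight of a minimum spanning tree on $R$, where we may use every pair $(p,q)$ at weight $\ell(p,q)$, as well as the edges offered by $F$.

From $F$ we obtain a Steiner tree of $G^2$ of cost at most $\pi(F)+M(F)$. For each hub $(Q,p)$ we buy $Q$ and a cheapest path from $Q$ to $p$, and for each edge of the spanning tree we buy the corresponding path.

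The algorithm *Greedy* starts with $F=\emptyset$. The *gain* of a hub is the amount by which adding it would decrease $M(F)$. As long as there are hubs whose gain exceeds their price, we add one of them with minimum ratio of price to gain. We then return the tree obtained from $F$. There are polynomially many hubs and none is added twice, so the running time is polynomial.

**Lemma 2** *The tree returned by Greedy costs at most*

$$\int_0^1 \min_{F}\Big(M(F)+\frac{\pi(F)}{\mu}\Big)\,d\mu ,$$

*where the minimum is over all sets of hubs.*

**Proof.** Let $\mu_1,\dots,\mu_m$ be the ratios of the added hubs, and put $\mu_0=0$ and $\mu_{m+1}=1$. By Observation 1, gains never increase, so this sequence is non-decreasing. Let $M_i$ be the value of $M$ after $i$ steps. The returned tree costs at most

$$M_m+\sum_{i=1}^m\mu_i(M_{i-1}-M_i)=\sum_{i=0}^m(\mu_{i+1}-\mu_i)M_i .$$

Let $\mu_i<\mu\le\mu_{i+1}$. After $i$ steps, the gain of every hub is at most its price divided by $\mu$. Observation 1 then gives $M_i-M(F)\le\pi(F)/\mu$ for every $F$, and the lemma follows. □

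**Lemma 3** *We have $M(\emptyset)\le 2\,\mathrm{opt}$. Moreover, there are sets of hubs $F_1$ and $F_2$ such that*

(i) *$M(F_1)\le \mathrm{opt}$ and $\pi(F_1)\le 2\eta$, and*

(ii) *$M(F_2)+\pi(F_2)\le 0.55\,\mathrm{opt}+2\eta$.*

**Proof.** For a node $v$ of $T^*$, let $b(v)$ be the minimum cost of a downward path from $v$ to a leaf, not counting $v$, and let $a(v)=w(v)+b(v)$. Order the children $c_1,c_2,\dots$ of each node $u$ by non-decreasing $a$, so that $b(u)=a(c_1)$. Let $t(v)$ be the leaf reached from $v$ by always moving to the first child. The path from $v$ to $t(v)$ costs $a(v)$. Those of these paths that start at non-first children are node-disjoint, so

$$\sum_{u}\sum_{i\ge2}a(c_i)\le \mathrm{opt}. \tag{1}$$

Let $U$ be the set of nodes whose parent is branching. We claim that

$$\sum_{u\text{ branching}} b(u)\;\le\;\sum_{v\in U}b(v)\;\le\; 2\eta. \tag{2}$$

For the first inequality, note that $b$ is zero at the root. Map every other branching node $u$ to the lowest node $v\in U$ on the path from $u$ to the root, possibly $u$ itself. Then $u$ is the first branching node on every downward path from $v$. Thus the map is injective, and $b(u)\le b(v)$.

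For the second inequality, bound $b(v)$ by the expected cost of a walk that repeatedly moves to a uniformly random child. Fix a non-root node $x$, and let $v_1,v_2,\dots$ be its proper ancestors in $U$, from the bottom up. To reach $x$, the walk from $v_j$ must choose correctly at $\bar x$ and at the $j-1$ branching nodes $\bar v_1,\dots,\bar v_{j-1}$. This has probability at most $2^{1-j}/\delta(\bar x)$. Hence $x$ contributes at most $2w(x)/\delta(\bar x)$ in total, which proves (2).

To connect $R$, it suffices to connect $t(c_1),t(c_2),\dots$ for each branching node $u$. Siblings are at distance 2, so $\ell(t(c_1),t(c_i))\le a(c_1)+a(c_i)\le 2a(c_i)$. By (1), $M(\emptyset)\le2\,\mathrm{opt}$.

Let $F_1$ contain the hub $(\{c_1\},t(c_1))$ for each branching node $u$. This hub has price at most $a(c_1)=b(u)$, and it offers an edge $(t(c_1),t(c_i))$ of weight at most $a(c_i)$. Thus (i) follows from (1) and (2).

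To construct $F_2$, *select* the nodes of even depth or those of odd depth, whichever cost less. We treat each branching node $u$ as follows.

*Case 1: $u$ is not selected.* Its children are selected. Split them into consecutive blocks of size 20, where only the first block may be smaller. For a block $Q$ with first member $c$, add the hub $(Q,t(c))$. Its price is at most $w(Q)+b(c)$, and for each other $c'\in Q$ it offers an edge $(t(c),t(c'))$ of weight at most $b(c')$. If $Q$ is not the first block, we also use the edge $(t(c_1),t(c))$ offered by the hub of the first block. Its weight is at most $a(c)\le\frac1{20}\sum_{c'\in Q}a(c')$.

*Case 2: $u$ is selected.* By skipping $c_i$, we see that $\ell(u,t(c_i))\le b(c_i)$. If $u\in U$, then $u$ already belongs to a hub $(Q,p)$ from Case 1, and this hub joins $p$ to each $t(c_i)\neq p$ at weight at most $b(c_i)$. If $u\notin U$, add the hub $(\{u\},t(c_1))$. Its price is at most $w(u)+b(c_1)$, and for $i\ge2$ it joins $t(c_1)$ to $t(c_i)$ at weight at most $b(c_i)$.

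Altogether, we pay $w(v)$ at most once for each selected node $v$, and $b(v)$ at most once for each $v\in U$. By (1), the edges between blocks weigh at most $\mathrm{opt}/20$. Together with (2), this gives (ii). □

**Lemma 4** *If $\eta\le \mathrm{opt}/100$, then the tree returned by Greedy costs at most $0.98\,\mathrm{opt}$.*

**Proof.** In Lemma 2, use $\emptyset$ for $\mu\le0.02$, use $F_1$ for $0.02<\mu\le0.55$, and use $F_2$ for $\mu>0.55$. By Lemma 3, the cost is at most $\mathrm{opt}$ times

$$\int_0^{0.02}2\,d\mu+\int_{0.02}^{0.55}\Big(1+\frac{0.02}{\mu}\Big)d\mu+\int_{0.55}^1\frac{0.57}{\mu}\,d\mu<0.04+0.597+0.341<0.98 . \qquad □$$

### 3.2 The local search algorithm

A piece $K$ is *marked* if one child of each non-leaf node is marked. Let $\mathrm{leaf}(v)$ be the leaf reached from $v$ by following marked children. Each unmarked non-root node $v$ defines a *link* between the terminals $\mathrm{leaf}(v)$ and $\mathrm{leaf}(\bar v)$. By induction from the leaves, the set $L(K)$ of these links is a spanning tree on the leaves of $K$. This is the witness tree of [5].

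For a non-root node $v$, let $L_v$ be the set of links whose path in $K$ uses the edge $(v,\bar v)$. For the root, put $L_v=\emptyset$. If $v$ is an unmarked non-root node, then $L_v$ contains only the link of $v$. If $v$ is marked, then $L_v$ consists of $L_{\bar v}$ and the links of the siblings of $v$. Since the root has at least two children, $L_v\neq\emptyset$ for every non-root node.

For a non-root node $v$, let $I_v$ consist of one fixed link of $L_{\bar v}$, or be empty if $\bar v$ is the root. Put

$$L'_v=(L_v\setminus L_{\bar v})\cup I_v .$$

Let $H(j)=1+\frac12+\dots+\frac1j$, with $H(0)=0$, and let $[\,\cdot\,]$ be 1 if the enclosed condition holds and 0 otherwise. For $W\subseteq L(K)$, define the *charge* and the *potential*

$$C(K,W)=\frac12\sum_v w(v)\Big([W\cap L_v\ne\emptyset]+[W\cap L'_v\neq\emptyset]-|W\cap I_v|\Big),$$

$$\Phi(K,W)=\frac12\sum_v w(v)\Big(H(|W\cap L_v|)+H(|W\cap L'_v|)-|W\cap I_v|\Big),$$

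where the sums are over the non-root nodes. Since $I_v\subseteq L'_v$ and $|I_v|\le1$, we have $\Phi(K,W)\ge C(K,W)\ge0$. The root is never paid for. This will allow a vertex of large degree to be the root of many pieces.

**Lemma 5** *Given $K$ and $W$, one can find in polynomial time a set $Z\subseteq V$ of cost at most $C(K,W)$, such that the ends of each link of $W$ are connected in the subgraph of $G^2$ induced by $R\cup Z$.*

**Proof.** Call a node $v$ *used* if $W\cap L_v\neq\emptyset$. The edges $(v,\bar v)$ with $v$ used form a forest, and the path of each link of $W$ lies in one of its trees. In each such tree, the top node is unused and all other nodes are used.

For $j\in\{0,1\}$, let $Z_j$ consist of the used nodes whose parent is unused, together with the used nodes whose depth is $j$ modulo 2. Consider one tree of the forest. The children of its top node belong to $Z_j$ and are at distance 2 from each other. Every lower node has its parent or its grandparent in $Z_j$. Hence the leaves of this tree are connected in $G^2$ through the labels of $Z_j$.

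The average cost of $Z_0$ and $Z_1$ is

$$\frac12\sum_v w(v)\big([v\text{ is used}]+[v\text{ is used and }\bar v\text{ is unused}]\big).$$

The difference $[W\cap L'_v\neq\emptyset]-|W\cap I_v|$ is never negative, and it equals 1 when $v$ is used and $\bar v$ is unused. So the average is at most $C(K,W)$, and we take the labels of the cheaper set. □

For $e\in W$, let $y(e)=\Phi(K,W)-\Phi(K,W\setminus\{e\})$. This value may be negative, since deleting a link can force us to buy the children of a node that becomes unused.

**Observation 2** *We have $y(W)=C(K,W)$, and $\Phi(K,W)-\Phi(K,W\setminus D)\ge y(D)$ for every $D\subseteq W$.*

To see this, consider the terms of $\Phi$ separately. A term $H(j)$ with $j\geq1$ contributes $1/j$ to each of its $j$ links, and $H(j)-H(j-i)\ge i/j$. The term $|W\cap I_v|$ is linear.

We write $\Phi(K)=\Phi(K,L(K))=\sum_v w(v)\varphi(v)$, where

$$\varphi(v)=\tfrac12\big(H(|L_v|)+H(|L'_v|)-|I_v|\big).$$

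**Lemma 6** *Mark a child of each non-leaf node of a piece, uniformly and independently at random. Let $v$ be a non-root node, and let $\delta=\delta(\bar v)$. If $\bar v$ is the root, then $\mathbb E[\varphi(v)]\le 1+H(\delta)/\delta\le2$. Otherwise, $\mathbb E[\varphi(v)]\le 71/72$.*

**Proof.** The node $v$ is marked with probability $1/\delta$. If $\bar v$ is the root, then $\varphi(v)$ is $H(\delta-1)$ when $v$ is marked and 1 otherwise. This gives the first bound.

The size of $L_{\bar v}$ is independent of the choice made at $\bar v$. Therefore

$$\mathbb E|L_v|=\frac{2(\delta-1)+\mathbb E|L_{\bar v}|}{\delta},$$

and by induction from the root, $\mathbb E|L_v|\le2$ for all nodes.

Suppose that $\bar v$ is not the root. If $v$ is unmarked, then $|L_v|=1$ and $|L'_v|=2$, so $2\varphi(v)=3/2$. If $v$ is marked, then $2\varphi(v)=H(\delta-1+|L_{\bar v}|)+H(\delta)-1$. The piecewise linear extension of $H$ is concave and increasing, so the first term has expectation at most $H(\delta+1)$. Hence

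$$2\,\mathbb E[\varphi(v)]\le\frac32+\frac{g(\delta)}{\delta},\qquad\text{where } g(\delta)=H(\delta+1)+H(\delta)-\frac52 .$$

We have $g(1)=0$, $g(2)=5/6$ and $g(3)=17/12$. For $\delta\ge4$, we have $g(\delta)-g(\delta-1)\le 9/20<17/36$. Thus $g(\delta)/\delta\le17/36$ for all $\delta$, and $\mathbb E[\varphi(v)]\le71/72$. □

From now on, fix the constants $s=10^6$ and $N=2s^s$.

**Lemma 7** *There are marked pieces $K_1,\dots,K_m$, each with at most $N$ leaves, such that the disjoint union of the sets $L(K_i)$ is a spanning tree on $R$, and*

$$\sum_i\Phi(K_i)\le\Big(1+\frac{H(s)+5}{s}\Big)\mathrm{opt}-\frac{\eta}{72}.$$

**Proof.** We cut $T^*$ at random. Call a node *big* if it has at least $s$ children. The *level* of a branching node is the number of its branching proper ancestors. Choose $\rho\in\{0,\dots,s-1\}$ uniformly. The *cut nodes* are the root, the big nodes, and the branching nodes whose level is $\rho$ modulo $s$.

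Independently, let each non-leaf node choose a uniformly random child. Let $P(u)$ be the path that follows these choices from $u$ down to a leaf, with $u$ itself omitted.

Split the children of each big node $u$ into $\lfloor\delta(u)/s\rfloor$ groups, of sizes between $s$ and $2s-1$. The children of any other cut node form a single group. For each cut node $u$ and each of its groups, we build a piece with root $u$ in three steps.

1. Take the nodes of the group, and descend from them in all directions, stopping at leaves and at cut nodes.
2. Below each cut node $u'$ at which we stopped, attach a copy of $P(u')$.
3. If $P(u)$ does not start in the group, attach a copy of $P(u)$ below the root.

The leaves of such a piece are distinct. Its root has between 2 and $2s$ children. Any downward path contains at most $s-1$ further branching nodes, none of them big. So the piece has at most $N$ leaves.

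We claim that, for any markings, the links of the pieces rooted at or below a cut node $u$ form a spanning tree on the leaves below $u$. By induction, the leaves at or below each stopping node of the pieces rooted at $u$ are already spanned by one tree. Each of these pieces has exactly one leaf in every such tree that it meets. All of them contain the last node of $P(u)$, and each tree not containing this node is met by exactly one of them. Hence their links join the trees without forming a cycle. The claim for the root gives a spanning tree on $R$.

Now mark the pieces at random. Each non-root node $v$ of $T^*$ is taken exactly once in Step 1. We bound the expectation of $\varphi$ for this occurrence by Lemma 6, ignoring the children of the root of $T^*$, which cost zero.

If $\bar v$ is big, then $v$ is a child of a root with at least $s$ children. Since $H(j)/j$ is decreasing, the expectation is at most $1+H(s)/s$. If $\bar v$ is not big, then it is a cut node with probability at most $1/s$, and the expectation is at most $71/72+2/s$. In both cases it is at most

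$$1-\frac{1}{72\,\delta(\bar v)}+\frac{H(s)+1}{s}. \tag{3}$$

It remains to count the copies of $v$ made in Steps 2 and 3. If $u$ is big, then $P(u)$ is copied $\lfloor\delta(u)/s\rfloor$ times. If $u$ is the root, it is not copied. For any other branching node, it is copied once with probability $1/s$, and otherwise not at all. So the expected number of copies of $P(u)$ is at most $\delta(u)/s$, and this number is independent of the choice of the paths.

Let $u_1,u_2,\dots$ be the branching proper ancestors of $v$, from the bottom up. Then $v\in P(u_j)$ with probability at most $2^{1-j}/\delta(u_j)$. Hence the expected number of copies of $v$ is at most $2/s$. By Lemma 6, they contribute at most $4w(v)/s$ in expectation.

We multiply (3) by $w(v)$, add $4w(v)/s$, and sum over $v$. This shows that the required bound holds in expectation, and therefore for some outcome. □

We next restrict the search to polynomially many pieces. The *key nodes* of a piece are its leaves, its branching nodes and their children. A piece with at most $N$ leaves has fewer than $4N$ key nodes. The other nodes form paths between key nodes, and $\varphi$ is constant on the interior of each such path.

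Fix a cheapest path in $G$ between every two vertices. Replace each path of the piece by the fixed path between the labels of its ends, or by a single edge if the labels are equal. This changes neither the links nor the values of $\varphi$ at key nodes, and it does not increase $\Phi$. The marked pieces of this form with at most $N$ leaves are the *candidates*. There are $n^{O(N)}$ of them, and we may assume that the pieces in Lemma 7 are candidates.

A *state* is a collection of pairs $(K,W)$, with $K$ a marked piece and $\emptyset\ne W\subseteq L(K)$, such that the disjoint union of the sets $W$ is a spanning tree $S$ on $R$. Its potential is the sum of the values $\Phi(K,W)$. Each link of $S$ gets its value $y$ from its own pair. By Lemma 5 and Observation 2, a state yields a Steiner tree of $G^2$ of cost at most $y(S)$.

For a candidate $K$, let $\mathrm{drop}(K)$ be the maximum of $y(D)$ over all $D\subseteq S$ for which $(S\setminus D)\cup L(K)$ is a spanning tree. Here new links are distinct from old ones, even if they have the same ends. A maximizing set $D$ is found by contracting the leaves of $K$ and computing a minimum spanning tree.

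The algorithm *Local-Search* first finds the smallest $\lambda\ge0$ such that the vertices of cost at most $\lambda$ connect $R$ in $G$. Clearly, $\lambda\le\mathrm{opt}$. If $\lambda=0$, it returns a tree of cost zero. Otherwise, it joins one terminal to each of the others by a simple path on these vertices. Each path is made into a marked piece with two leaves and one link, in the way $T^*$ was formed. These pieces form the initial state, whose potential is at most $n^2\lambda$.

While there is a candidate $K$ with

$$\mathrm{drop}(K)>\Phi(K)+\frac{\lambda}{sn},$$

the algorithm deletes the corresponding links $D$, discards the pairs left without links, and adds $(K,L(K))$. When there is no such candidate, it returns the Steiner tree given by the state.

**Lemma 8** *Local-Search runs in polynomial time, and returns a Steiner tree of $G^2$ of cost at most $(1+3\cdot10^{-5})\,\mathrm{opt}-\eta/72$.*

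**Proof.** Since $\eta\le\mathrm{opt}$, we may assume that $\lambda>0$. By Observation 2, each iteration decreases the potential by more than $\lambda/(sn)$. The potential is non-negative, so there are at most $sn^3$ iterations.

Consider the final state, and let $K_1,\dots,K_m$ be the candidates of Lemma 7. We claim that

$$y(S)\le\sum_i\mathrm{drop}(K_i).$$

Every set $D$ allowed for $K_i$ has $|L(K_i)|$ links, and $\sum_i|L(K_i)|=|S|$. Thus adding a constant to all values $y(e)$ changes both sides equally, and in proving the claim we may assume that $y\ge0$. Give the links of all the $K_i$ weight zero. Then $\mathrm{drop}(K_i)=\mathrm{gain}_S(L(K_i))$, while $\mathrm{gain}_S(\bigcup_iL(K_i))=y(S)$. The claim follows from Observation 1.

Since $m<n$ and the algorithm has stopped, Lemma 7 gives

$$y(S)\le\sum_i\Phi(K_i)+\frac{\lambda}{s}\le\Big(1+\frac{H(s)+6}{s}\Big)\mathrm{opt}-\frac\eta{72}.$$

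The lemma follows, as $H(10^6)<15$. □

### 3.3 Combining the two algorithms

**Theorem 9** *Let $G$ be a graph with non-negative rational vertex costs, in which the terminals cost zero and lie in one connected component. A Steiner tree of $G^2$ of cost at most $0.9999\,\mathrm{opt}(G)$ can be computed in deterministic polynomial time.*

**Proof.** Run Greedy and Local-Search, and return the cheaper tree. If $\eta\le\mathrm{opt}/100$, apply Lemma 4. Otherwise, by Lemma 8, the cost is at most $(1+3\cdot10^{-5}-1/7200)\,\mathrm{opt}\le0.9999\,\mathrm{opt}$. □

We now return to the budgeted BST problem. As in [2, 9], we try each possible value of the bottleneck.

**Algorithm 1** *Budgeted-BST*$(V,d,R,w,B)$

1: **for** each distance $r$ between two vertices, in increasing order **do**

2: $\quad$ **if** the terminals are connected in $G_r$ **then**

3: $\quad\quad T\leftarrow$ the cheaper of *Greedy*$(G_r)$ and *Local-Search*$(G_r)$

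4: $\quad\quad$ **if** $w(T)\le B$ **then return** $T$

**Lemma 10** *Algorithm 1 returns a Steiner tree of cost at most $B$ and bottleneck at most $2r^*$, where $r^*$ is the optimal bottleneck.*

**Proof.** Since $\mathrm{opt}(G_{r^*})\le B$, Theorem 9 shows that the algorithm stops at some $r\le r^*$. The returned tree is within the budget by line 4. It lies in $G_r^2$, so its edges have length at most $2r\le2r^*$. □

The $k$-BST problem is the special case of unit costs, so by [2] no ratio below 2 is achievable in polynomial time, unless $P=NP$. We have obtained the matching upper bound.

**Theorem 11** *The budgeted BST problem in a finite metric space, with arbitrary non-negative rational costs on the Steiner vertices, has a deterministic polynomial-time 2-approximation algorithm that never exceeds the budget.*
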